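# Undirected k-Vertex Connectivity for k ≤ n/2 via Interpolation in the Setpair Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *k-vertex connectivity problem* the input is an $n$-vertex graph with non-negative edge costs, and the output is a $k$-vertex connected spanning subgraph of least cost. We round the setpair relaxation of Frank and Jordán by moving a fractional solution towards an infeasible integral one. The move stops when a setpair violated by the integral solution becomes tight, and we round at that setpair. This gives two deterministic polynomial-time algorithms for *undirected* graphs, with $k$ part of the input. (1) For $n\ge 2k-1$ the approximation guarantee is $6+4\sqrt2<11.66$. (2) For $n\ge 11k$ the guarantee is $6$. Both bounds are relative to the relaxation. For large $k$ and $n$ linear in $k$, the best previous guarantee was $23-20/(n-k)$, due to Belgi and Nutov. A guarantee of $6$ was known for $n$ at least about $k^3$.

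## 1. Introduction

A graph is *$k$-vertex connected*, or *$k$-connected*, if it has more than $k$ vertices and cannot be disconnected by removing fewer than $k$ of them. Given a graph $G=(V,E)$ on $n$ vertices with costs $c\colon E\to\mathbb{Q}_+$, the *$k$-vertex connectivity problem* asks for a cheapest $k$-connected spanning subgraph. Its standard linear programming relaxation is the setpair relaxation of Frank and Jordán [7].

Cheriyan, Vempala and Vetta [4, Theorem 4.1] applied iterative rounding to this relaxation. They obtained a guarantee of $O(\sqrt{n/\epsilon})$ for $k\le(1-\epsilon)n$, in both graphs and digraphs. Basic solutions may have all their values of order $1/\sqrt k$ [1], and further progress came from other methods. Polylogarithmic guarantees were developed in [11, 5, 13]. Recently, Belgi and Nutov [2] obtained constant guarantees for all $n$ and $k$: $12-11/(n-k)$ for digraphs and $23-20/(n-k)$ for undirected graphs.

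Smaller constants are known for undirected graphs when $n$ is very large compared with $k$. Cheriyan and Végh [3] gave a 6-approximation for $n\ge k^3(k-1)+k$, and Fukunaga, Nutov and Ravi [8] lowered this threshold to about $k^3$. Nutov [14] obtained $4+2/\ell$ for integers $\ell\ge1$ with $n\ge 2^{\ell-1}k^{2\ell+1}$.

We prove two results for undirected graphs, both with a linear threshold. For $n\ge 2k-1$ we obtain the guarantee $6+4\sqrt2$ (Theorem 4.1), about half that of [2]. For $n\ge 11k$ we obtain the guarantee $6$ (Theorem 5.1). Thus the Cheriyan–Végh guarantee extends from $k=O(n^{1/3})$ to $k\le n/11$. Both results also bound the integrality ratio of the relaxation.

We do not improve on [2] for digraphs, or for undirected graphs with $n<2k-1$. These two cases are related: Lando and Nutov [12] reduce the directed problem to the undirected problem with $k>n/2$.

Our method is as follows. Given a fractional solution and a setpair $P$ that is tight for it, we can round at twice the cost so that every setpair left violated is larger than $P$. The difficulty is that an optimal solution $x$ may have only small tight setpairs. We therefore create larger ones. Take a rounded solution $F$, *do not buy it*, and walk from $x$ towards $F$. The walk is stopped by a setpair violated by $F$. If it stops early, we have a larger tight setpair at little extra cost, and we discard $F$ and round again. If it stops late, buying $F$ reduces the optimal value of the relaxation by a constant fraction. This gives the first result. For the second, we show that a setpair at which the rounding fails is *confined*, in a sense defined in Section 5. Any collection of confined setpairs can be covered by solving just two integral linear programs.

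The closest earlier work is [2]. Rounding at a tight setpair, there called a pivot, is due to Belgi and Nutov. Lemma 3.1 and the treatment of crossing setpairs in Theorem 3.3 are undirected versions of their Lemma 7. The idea of buying a degree cover and growing balls with respect to its neighborhoods is also theirs.

Covering all setpairs whose tails lie in a prescribed set rests on Frank's integrality theorem [6] and on bidirection as in [10]. It was used in this form by Nutov [14]. From [3] we take the plan of covering troublesome sets by two rooted problems, and of collecting those sets from failed rounding attempts. The new ingredients are the interpolation argument, the description in Theorem 3.3 of the setpairs that survive an undirected rounding, and the two lemmas on confined setpairs.

Section 2 fixes notation and describes the interpolation step. Section 3 contains the rounding theorem. Sections 4 and 5 give the two algorithms.

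## 2. The Setpair Relaxation and Interpolation

Throughout, $G$ is simple, undirected and $k$-connected, and $q=n-k$.

A *setpair* $W=(W_t,W_h)$ consists of two disjoint vertex sets, the *tail* and the *head*. We call these its *sides*, and we call $W$ *proper* if both are non-empty. The *reverse* of $W$ is $\overline W=(W_h,W_t)$, and the *size* of $W$ is $\min\{|W_t|,|W_h|\}$. For every setpair, proper or not, put

$$\Gamma(W)=V\setminus(W_t\cup W_h),\qquad f(W)=k-|\Gamma(W)|=|W_t|+|W_h|-q .$$

Let $\delta(W)$ be the set of edges joining the two sides. The relaxation is

$$\text{(LP-VC)}\qquad \begin{array}{lll}\text{minimize} & c\cdot x\\ \text{subject to} & x(\delta(W))\ge f(W) & \text{for every proper setpair } W,\\ & 0\le x_e\le 1 & \text{for every } e\in E.\end{array}$$

Denote its optimal value by $\mathrm{lp}(c)$. A vector is *feasible* if it satisfies these constraints, and $W$ is *tight* for $x$ if $x(\delta(W))=f(W)$.

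For $F\subseteq E$, let $\chi_F$ be its incidence vector, and write $d_F(W)=d_F(W_t,W_h)=|F\cap\delta(W)|$. We say that $F$ *violates* $W$ if $W$ is proper and $d_F(W)<f(W)$. If $(V,F)$ is $k$-connected, then $\chi_F$ is feasible by Menger's theorem. Otherwise, a vertex cut gives a proper setpair $W$ with $d_F(W)=0$ and $f(W)\ge1$.

### 2.1. Uncrossing and Separation

As in [4], let

$$W\otimes Y=(W_t\cup Y_t,\ W_h\cap Y_h),\qquad W\oplus Y=(W_t\cap Y_t,\ W_h\cup Y_h).$$

Then

$$f(W)+f(Y)=f(W\otimes Y)+f(W\oplus Y). \tag{1}$$

Let $A$ contain the two arcs $uv$ and $vu$ for each edge $\{u,v\}$. For $y\in\mathbb{R}_+^A$, let $y^+(W)$ be the total value of the arcs from $W_t$ to $W_h$. Checking one arc at a time gives

$$y^+(W)+y^+(Y)\ge y^+(W\otimes Y)+y^+(W\oplus Y). \tag{2}$$

The same inequality holds for $d_F$, since we may give value one to both arcs of each edge of $F$.

We will need to minimize $y^+(W)-f(W)$ subject to $u\in W_t\subseteq X$ and $Z\subseteq W_h$, for given $u$, $X$ and $Z$. This is a minimum cut problem. Split each vertex $v$ into $v^-$ and $v^+$. Add an arc $v^-v^+$ of capacity $1$, an arc $v^+v^-$ of infinite capacity, and arcs $v^+w^-$ of capacity $y_{vw}$. Finite cuts correspond to setpairs: $v\in W_t$ if $v^+$ is on the source side, and $v\in W_h$ if $v^-$ is on the sink side. The capacity of the cut is $y^+(W)-f(W)+k$, and the side conditions prescribe the sides of some nodes. Hence all the linear programs below have polynomial-time separation, and basic optimal solutions can be found in polynomial time [9].

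### 2.2. Walking Towards an Integral Solution

**Lemma 2.1.** *Let $x$ be feasible, and let $F\subseteq E$ be such that $\chi_F$ is infeasible. In polynomial time one can find $\lambda\in[0,1)$ and a setpair $P$ such that:*

*(i) $z=(1-\lambda)x+\lambda\chi_F$ is feasible;*

*(ii) $P$ is tight for $z$ and violated by $F$;*

*(iii) no edge $e\in F\cap\delta(P)$ has $x_e=1$.*

**Proof.** We use the discrete Newton method. For proper $W$, let

$$h_W(\lambda)=(1-\lambda)\,x(\delta(W))+\lambda\, d_F(W)-f(W),$$

so that $h_W(0)\ge0$. Start with $\lambda_1=1$. In step $i$, find a proper setpair $W^i$ minimizing $h_W(\lambda_i)$. If the minimum is negative, let $\lambda_{i+1}\in[0,\lambda_i)$ be the root of $h_{W^i}$. In this case $h_{W^i}(1)<0$, so $F$ violates $W^i$. Otherwise $i\ge2$, and $\lambda=\lambda_i$ and $P=W^{i-1}$ satisfy (i) and (ii).

Suppose that steps $i\ge2$ and $i+1$ both find a negative minimum. The affine function $h_{W^{i+1}}-h_{W^i}$ is negative at $\lambda_{i+1}$ and non-negative at $\lambda_i<1$, so it is positive at $1$. The values $h_{W^i}(1)$ in such steps are integers between $-k$ and $-1$. Hence there are at most $k+2$ steps.

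To obtain (iii), suppose that $e\in F\cap\delta(P)$ has $x_e=1$, and hence $z_e=1$. Then $f(P)\ge2$, so some side of $P$ has at least two vertices. Remove the end of $e$ from that side. The setpair stays proper, $f(P)$ drops by one, and both $z(\delta(P))$ and $d_F(P)$ drop by at least one. Since $z$ is feasible, (ii) is preserved. Repeat until (iii) holds. ∎

## 3. Rounding at a Tight Setpair

This section proves Theorem 3.3, on which both algorithms rest. We begin with the integrality statement, which is essentially from [2, 6]. A proof is included because our version couples pairs of opposite arcs.

For a setpair $P$, not necessarily proper, let

$$\mathcal B(P)=\{W:\ \emptyset\ne W_t\subseteq P_t,\ W_h\supseteq P_h\}.$$

Let $Q(P)$ be the set of $y\in[0,1]^A$ such that

$$y^+(W)\ge f(W)\quad\text{for } W\in\mathcal B(P)\cup\mathcal B(\overline P),\qquad y_{uv}=y_{vu}\quad\text{for }\{u,v\}\in\delta(P).$$

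**Lemma 3.1.** *Every vertex of $Q(P)$ is integral.*

**Proof.** Assume that $Q(P)\neq\emptyset$, and merge the two variables of each edge of $\delta(P)$. It suffices to show that every integral objective has an integral minimum [15, Section 22.1].

Say that $W$ is *below* $Y$ if $W_t\subseteq Y_t$ and $W_h\supseteq Y_h$, and put $\psi(W)=|W_t|-|W_h|$. Take an optimal dual solution, with multipliers $\pi_W$ for the setpair constraints. Keeping the other multipliers and $\sum_W\pi_W$ fixed, choose an optimal dual solution that maximizes $\sum_W\pi_W\psi(W)^2$. One exists by compactness.

Suppose that $W$ and $Y$ have positive multipliers, belong to the same one of $\mathcal B(P)$ and $\mathcal B(\overline P)$, have intersecting tails, and are incomparable. Then $W\otimes Y$ and $W\oplus Y$ belong to that family too. Move a small equal amount from $\pi_W,\pi_Y$ to $\pi_{W\otimes Y},\pi_{W\oplus Y}$. By (1) and (2), the solution stays feasible and optimal. The two pairs have the same sum of $\psi$-values, and $\psi(W\otimes Y)>\max\{\psi(W),\psi(Y)\}$. So the weighted sum of squares increases, a contradiction.

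The support of $\pi$ therefore consists of two families $\mathcal L_1\subseteq\mathcal B(P)$ and $\mathcal L_2\subseteq\mathcal B(\overline P)$, in each of which members with intersecting tails are comparable. Form a tree on $\mathcal L_1\cup\mathcal L_2$ and a new root. The parent of a member is the least member of its family strictly above it, or the root if there is none. Identify each member with the tree arc joining it to its parent. Direct this arc towards the root for $\mathcal L_1$, and away from the root for $\mathcal L_2$.

Consider $uv\in A$. The members whose tails contain $u$ form a path, possibly empty, between some node and the root. Those whose heads also contain $v$ form a segment starting at the lower end of this path. If $\{u,v\}\in\delta(P)$, this segment is the entire path, and the paths for $uv$ and $vu$ join at the root into one directed path.

Thus, on the rows $\mathcal L_1\cup\mathcal L_2$, every column is the incidence vector of a directed path in the tree. Such a matrix is a network matrix, and so is totally unimodular [15, Section 19.3]. The program with only these rows and the bounds $0\le y\le1$ therefore has an integral minimum. By the choice of $\pi$, this is also the minimum over $Q(P)$. ∎

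**Lemma 3.2.** *Let $x$ be feasible, and let $U\subseteq V$ have $|U|\le q$. In polynomial time one can find a set $F$ of edges, each with an end in $U$, such that no setpair violated by $F$ has a side contained in $U$, and*

$$c(F)\le\sum_{u\in U}\ \sum_{e\ni u}c_ex_e\le 2\,c\cdot x .$$

**Proof.** Give each arc the cost of its edge, and let $P=(U,\emptyset)$. Put $y_{uv}=x_{\{u,v\}}$ for $u\in U$, and $y_{uv}=0$ otherwise. The family $\mathcal B(\overline P)$ is empty, and the improper members of $\mathcal B(P)$ have $f(W)\le|U|-q\le0$. Hence $y\in Q(P)$.

Take a cheapest vertex of $Q(P)$, which is integral by Lemma 3.1. Let $F$ consist of the edges underlying its arcs $uv$ of value one with $u\in U$. Then $F$ violates no setpair with tail in $U$. By symmetry, it violates none with head in $U$. ∎

**Theorem 3.3.** *Suppose that $n\ge2k-1$. Let $z$ be feasible, and let $P$ be a proper setpair that is tight for $z$ and has $f(P)\ge1$. For any non-negative costs $c$, one can find in polynomial time an edge set $K$ with $c(K)\le2\,c\cdot z$ and the following property. If $K$ violates a setpair $W$, then, after possibly replacing $P$ by $\overline P$:*

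*(i) $P_t\subseteq\Gamma(W)$;*

*(ii) each side $Z$ of $W$ has $|Z|>|P_t|$;*

*(iii) each side $Z$ of $W$ has $|Z\cap\Gamma(P)|+f(P)>|P_t|$;*

*(iv) $|P_t|<k/2$.*

**Proof.** Put $y_{uv}=z_{\{u,v\}}$ for $u\notin\Gamma(P)$, and $y_{uv}=0$ otherwise. This vector lies on the face of $Q(P)$ defined by $y^+(P)=f(P)$. Take a cheapest vertex of this face, and let $K_1$ consist of the edges underlying its arcs of value one.

Since $|\Gamma(P)|\le k-1\le q$, Lemma 3.2 applies to $z$ and $U=\Gamma(P)$. Let $K_2$ be the resulting edge set, and put $K=K_1\cup K_2$. We have

$$c(K)\le\sum_{u\notin\Gamma(P)}\sum_{e\ni u}c_ez_e+\sum_{u\in\Gamma(P)}\sum_{e\ni u}c_ez_e=2\,c\cdot z .$$

The set $K$ violates no member of $\mathcal B(P)\cup\mathcal B(\overline P)$. The two arcs of each edge of $\delta(P)$ have equal values, and $K_2$ has no edge in $\delta(P)$. Therefore

$$d_K(P)=f(P). \tag{3}$$

Now let $K$ violate $W$. Suppose that $W_t$ meets $P_t$ and $W_h$ meets $P_h$. Then $W\oplus P\in\mathcal B(P)$, and the reverse of $W\otimes P$ lies in $\mathcal B(\overline P)$. By (1), (2) and (3),

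$$d_K(W)\ge f(W\otimes P)+f(W\oplus P)-f(P)=f(W),$$

a contradiction. The same argument applies to $\overline W$. So it is impossible for one side of $W$ to meet $P_t$ while the other meets $P_h$.

By the choice of $K_2$, each side of $W$ meets $P_t\cup P_h$. It follows that, after possibly reversing $P$, both sides of $W$ meet $P_h$ and neither meets $P_t$. This proves (i).

Let $Z$ be a side of $W$, let $Z'$ be the other side, and put $Z_0=Z\cap P_h$. The setpair $(Z_0,\,Z'\cup P_t)$ lies in $\mathcal B(\overline P)$, so

$$d_K(Z_0,Z')+d_K(Z_0,P_t)\ \ge\ |Z_0|+|Z'|+|P_t|-q\ =\ f(W)-|Z\cap\Gamma(P)|+|P_t| .$$

Since $d_K(Z_0,Z')\le d_K(W)<f(W)$, we obtain

$$|Z\cap\Gamma(P)|+d_K(Z_0,P_t)>|P_t|. \tag{4}$$

Together with (3), this gives (iii). Adding (4) for the two sides of $W$ gives $2|P_t|<|\Gamma(P)|+f(P)=k$, which is (iv).

Finally, $P_h\setminus Z_0$ is non-empty because $Z'$ meets $P_h$. Thus $(P_h\setminus Z_0,\,P_t)\in\mathcal B(\overline P)$, and $d_K(P_h\setminus Z_0,P_t)\ge f(P)-|Z_0|$. By (3), $d_K(Z_0,P_t)\le|Z_0|$. Substituting this in (4) gives (ii). ∎

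## 4. An Approximation Algorithm for n ≥ 2k − 1

**Theorem 4.1.** *There is a polynomial-time algorithm that, given a $k$-connected undirected graph on $n\ge2k-1$ vertices with non-negative edge costs $c$, finds a $k$-connected spanning subgraph of cost at most $(6+4\sqrt2)\,\mathrm{lp}(c)$.*

Put $\alpha=2+\sqrt2$. Then $\alpha^2=6+4\sqrt2$ and $4-2/\alpha=\alpha$. For $F\subseteq E$, let $c^F$ be obtained from $c$ by setting the costs of the edges of $F$ to zero. The theorem will follow from repeated use of the next lemma.

**Lemma 4.2.** *Suppose that $n\ge2k-1$. In polynomial time one can find $F\subseteq E$ such that*

$$c(F)\le\alpha\,\mathrm{lp}(c)\qquad\text{and}\qquad \mathrm{lp}(c^F)\le(1-1/\alpha)\,\mathrm{lp}(c).$$

**Proof.** Let $\tau=\mathrm{lp}(c)$, and fix a basic optimal solution $x$ for the whole procedure. We maintain a set $F$ with $c(F)\le\alpha\tau$, starting from $F=\emptyset$.

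If $\chi_F$ is feasible, then $\mathrm{lp}(c^F)=0$ and we return $F$. Otherwise, apply Lemma 2.1 to $x$ and $F$ to obtain $\lambda$, $z$ and $P$. There are two cases.

(a) $\lambda\ge1/\alpha$. Then $\mathrm{lp}(c^F)\le c^F\cdot z\le(1-\lambda)\tau\le(1-1/\alpha)\tau$, and we return $F$.

(b) $\lambda<1/\alpha$. Since $F$ violates $P$, this setpair is proper and has $f(P)\ge1$. Theorem 3.3, applied to $z$ and $P$, gives a set $K$ with

$$c(K)\le2\bigl((1-\lambda)+\lambda\alpha\bigr)\tau\le(4-2/\alpha)\tau=\alpha\tau .$$

We discard $F$, replace it by $K$, and repeat.

In case (b), the old set violates $P$. By Theorem 3.3(ii), every setpair violated by the new set has size strictly greater than the size of $P$. So the least size of a violated setpair increases with each replacement. Sizes are at most $n/2$, so case (b) occurs at most $n/2$ times. ∎

**Proof of Theorem 4.1.** We use induction on the number of edges of positive cost. Let $\tau=\mathrm{lp}(c)$. If $\tau=0$, the support of an optimal solution is $k$-connected and has cost zero.

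Otherwise, take $F$ from Lemma 4.2. Since $\mathrm{lp}(c^F)<\tau$, the set $F$ contains an edge of positive cost. By induction we find the edge set $H$ of a $k$-connected spanning subgraph with $c^F(H)\le\alpha^2\,\mathrm{lp}(c^F)$. Then

$$c(H)\le c(F)+c^F(H)\le\alpha\tau+\alpha^2(1-1/\alpha)\tau=\alpha^2\tau .$$

Lemma 4.2 is used at most $|E|$ times. ∎

## 5. An Approximation Algorithm for n ≥ 11k

**Theorem 5.1.** *There is a polynomial-time algorithm that, given a $k$-connected undirected graph on $n\ge11k$ vertices with non-negative edge costs $c$, finds a $k$-connected spanning subgraph of cost at most $6\,\mathrm{lp}(c)$.*

Here we look for a set $F$ such that one interpolation and one rounding suffice. The proof needs three lemmas. The first supplies a cheap subgraph of large minimum degree.

**Lemma 5.2.** *In polynomial time one can find $J\subseteq E$ with $c(J)\le\mathrm{lp}(c)$ such that every vertex has degree at least $k-1$ in $J$.*

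**Proof.** Keep only the constraints of (LP-VC) for the setpairs $(\{v\},V\setminus\{v\})$, together with $0\le x\le1$. They say that each vertex has fractional degree at least $k$. Take a basic optimal solution.

The number of fractional edges is at most the number of tight vertices incident with them, and each such vertex is incident with at least two. So the fractional edges form vertex-disjoint cycles on tight vertices, and consecutive values on a cycle sum to one. An even cycle could be perturbed in both directions. Hence the cycles are odd and their values are $1/2$.

In each cycle choose a cheapest maximum matching. By averaging, it costs at most half as much as the cycle. Let $J$ consist of these matchings and the edges of value one. Each degree falls by at most one. ∎

Fix this $J$. Let $N[v]$ consist of $v$ and its neighbors in $J$, so that $|N[v]|\ge k$. For a setpair $P$ and a vertex $w$, put

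$$\varphi_P(w)=|N[w]\cap P_h| .$$

Call a proper setpair $P$ *confined* if

- $d_J(P)=0$, $f(P)\ge1$ and $|P_t|<k/2$; and
- fewer than $2k$ vertices $w$ have $\varphi_P(w)\le|P_t|$.

These conditions can be checked directly.

**Lemma 5.3.** *Let $P$ and $K$ be as in Theorem 3.3, and suppose that $d_J(P)=0$. If $(V,J\cup K)$ is not $k$-connected, then $P$ or $\overline P$ is confined.*

**Proof.** Take a proper setpair $W$ with $f(W)\ge1$ and $d_{J\cup K}(W)=0$. It is violated by $K$. Orient $P$ so that (i)–(iv) of Theorem 3.3 hold. Only the last condition in the definition remains to be proved.

Let $w\notin\Gamma(P)\cup\Gamma(W)$. By (i), $w$ lies in $P_h$ and in one side of $W$. Let $Z$ be the other side. Since $d_J(P)=d_J(W)=0$, the set $N[w]$ avoids both $P_t$ and $Z$. Using (iii),

$$|N[w]\setminus P_h|\le|\Gamma(P)\setminus Z|=k-f(P)-|Z\cap\Gamma(P)|<k-|P_t| .$$

Hence $\varphi_P(w)>|P_t|$. The remaining vertices lie in $\Gamma(P)\cup\Gamma(W)$, which has at most $2k-2$ elements. ∎

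**Lemma 5.4.** *Let $\mathcal C$ be a family of confined setpairs. In time polynomial in $n$ and $|\mathcal C|$, one can find a set $R$ of $k$ vertices such that the set*

$$U=\bigcup\{P_t:\ P\in\mathcal C,\ P_t\cap R\ne\emptyset\}$$

*has at most $10k$ vertices.*

**Proof.** In this proof, a *tail* means the tail of a member of $\mathcal C$. Let $R_0$ be the set of vertices that lie in no tail, and put $\kappa=k-|R_0|$. If $\kappa\le0$, take $R\subseteq R_0$. Otherwise, put $\Lambda=8k/\kappa\ge8$.

We need two estimates. Let $P\in\mathcal C$ and $u,w\in P_t$. Both $N[u]$ and $N[w]$ lie in $V\setminus P_h$, which has fewer than $k+|P_t|$ vertices. Since $|N[u]|\ge k$ and $|P_t|<k/2$,

$$|N[w]\setminus N[u]|<|P_t|\qquad\text{and}\qquad|N[u]|<3k/2. \tag{5}$$

The second estimate is that, for $0\le r<\kappa$,

$$|\{w:\varphi_P(w)\le r\}|\ \le\ \frac{3k}{2}\cdot\frac{\kappa+|P_t|}{\kappa-r}. \tag{6}$$

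To prove it, let $a=k-|R_0\setminus P_h|\ge\kappa$ and $D=V\setminus(P_h\cup R_0)$. Then $|D|<a+|P_t|$. Every $w$ with $\varphi_P(w)\le r$ has $|N[w]\cap D|\ge a-r$. Every vertex of $D$ lies in some tail, so by (5) it belongs to fewer than $3k/2$ of the sets $N[w]$. Double counting gives (6) with $a$ in place of $\kappa$, and that bound is decreasing in $a$.

We now grow $R$, starting from $R_0$. Suppose that $t=k-|R|\ge1$ vertices are still needed. Call a tail *live* if it avoids $R$. For $X\subseteq V\setminus R$, let $\mathrm{cl}(X)$ be the union of $X$ and the live tails that meet $X$.

**Claim.** *One can find $X\subseteq V\setminus R$ such that either*

*(a) $|X|=t$ and $|\mathrm{cl}(X)|\le\Lambda t+2k$, or*

*(b) $1\le|X|<t$ and $|\mathrm{cl}(X)|\le\Lambda|X|$.*

If no tail is live, any $t$ vertices outside $R$ satisfy (a). Otherwise, choose $P\in\mathcal C$ with a live tail of maximum cardinality $s$. Put $X_0=P_t$ and $X_{i+1}=\mathrm{cl}(X_i)$. The function $\varphi_P$ is zero on $X_0$. By (5) and the choice of $s$, it is at most $is$ on $X_i$. In particular, $|X_1|<2k$, because $P$ is confined.

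If $s\ge t$, any $t$ vertices of $X_0$ satisfy (a). If $\kappa/4\le s<t$, then $X_0$ satisfies (b), since $\Lambda s\ge2k$.

It remains to treat the case $s<m$, where $m=\min\{t,\kappa/4\}$. Let $j=\lfloor2m/s\rfloor\ge2$ and $\mu=m/\kappa\le1/4$. Applying (6) with $r=2m$ gives

$$|X_j|\le\frac{3k}{2}\cdot\frac{1+\mu}{1-2\mu}\le(2+8\mu)k\le\Lambda t+2k .$$

The middle inequality holds at $\mu=0$ and at $\mu=1/4$, and hence between them by convexity. So if $|X_{j-1}|\ge t$, any $t$ vertices of $X_{j-1}$ satisfy (a).

If $|X_{j-1}|<t$, then one of $X_0,\dots,X_{j-2}$ satisfies (b). Otherwise $|X_{i+1}|>8|X_i|$ for all $i\le j-2$, and so

$$|X_{j-1}|>8^{j-1}s>8^{j-1}\frac{2m}{j+1}\ge\frac{16m}{3}>t,$$

a contradiction. The last step uses $t\le4m$, which follows from $t\le\kappa$. This proves the claim.

Add $X$ to $R$, and repeat until (a) occurs. The added sets have $\kappa$ vertices in total. Each tail meeting the final set $R$ lies in $\mathrm{cl}(X)$ for the first added set $X$ that it meets. Therefore $|U|\le\Lambda\kappa+2k=10k$. ∎

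**Proof of Theorem 5.1.** Let $\tau=\mathrm{lp}(c)$, and let $J$ be as in Lemma 5.2. Obtain $x$ from a basic optimal solution of (LP-VC) by raising its values on $J$ to one. Then $x$ is feasible and $c^J\cdot x\le\tau$. Start with $\mathcal C=\emptyset$ and repeat the following steps.

1. Find $R$ and $U$ by Lemma 5.4. We have $|V\setminus R|=q$ and $|U|\le10k\le q$. Apply Lemma 3.2, with $x$ and the costs $c^J$, to each of $V\setminus R$ and $U$. Let $F$ be the union of $J$ and the two resulting edge sets. If $\chi_F$ is feasible, return $F$.
2. Apply Lemma 2.1 to $x$ and $F$ to obtain $\lambda$, $z$ and $P$. By part (iii) of that lemma, $d_J(P)=0$.
3. Apply Theorem 3.3 to $z$ and $P$ to obtain $K$. Use the costs $c^J$ if $\lambda\le1/2$, and the costs $c^F$ otherwise. If $(V,J\cup K)$ is $k$-connected, return $J\cup K$.
4. By Lemma 5.3, one of $P$ and $\overline P$ is confined. Add it to $\mathcal C$, and discard $F$ and $K$.

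We first bound the cost. In every iteration $c^J(F)\le4\tau$, so a set returned in Step 1 costs at most $5\tau$. In Step 3, if $\lambda\le1/2$, then

$$c^J(K)\le2\,c^J\cdot z\le2\bigl((1-\lambda)+4\lambda\bigr)\tau\le5\tau .$$

If $\lambda>1/2$, then

$$c^J(K)\le c^J(F)+c^F(K)\le4\tau+2(1-\lambda)\tau\le5\tau .$$

In both cases $c(J\cup K)=c(J)+c^J(K)\le6\tau$.

It remains to bound the number of iterations. Let $P$ be the setpair added in Step 4. It is violated by $F$, so $P_t$ is contained in neither $V\setminus R$ nor $U$. Choose $u\in P_t\cap R$ and $w\in P_t\setminus U$, possibly equal. By the definition of $U$, no earlier member of $\mathcal C$ has both $u$ and $w$ in its tail. So each execution of Step 4 increases the number of ordered pairs of vertices that lie in a common tail. Hence Step 4 is executed at most $n^2$ times. ∎

**Remark.** The argument of Section 4 uses $n\ge2k-1$ only to apply Lemma 3.2 to $\Gamma(P)$. It uses the symmetry of undirected graphs in Theorem 3.3, where a single rounding must handle both small tails and small heads. Whether interpolation can improve the guarantees of [2] without these two assumptions remains open.

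## References

[1] A. Aazami, J. Cheriyan and B. Laekhanukit: A bad example for the iterative rounding method for mincost $k$-connected spanning subgraphs, *Discrete Optimization* **10** (2013), 25–41.

[2] A. Belgi and Z. Nutov: Constant-factor approximations for minimum-cost $k$-connected spanning subgraphs, arXiv:2612.09940, 2026.

[3] J. Cheriyan and L. A. Végh: Approximating minimum-cost $k$-node connected subgraphs via independence-free graphs, *SIAM Journal on Computing* **43** (2014), 1342–1362.

[4] J. Cheriyan, S. Vempala and A. Vetta: Network design via iterative rounding of setpair relaxations, *Combinatorica* **26** (2006), 255–275.

[5] J. Fakcharoenphol and B. Laekhanukit: An $O(\log^2k)$-approximation algorithm for the $k$-vertex connected spanning subgraph problem, *SIAM Journal on Computing* **41** (2012), 1095–1109.

[6] A. Frank: Rooted $k$-connections in digraphs, *Discrete Applied Mathematics* **157** (2009), 1242–1254.

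[7] A. Frank and T. Jordán: Minimal edge-coverings of pairs of sets, *Journal of Combinatorial Theory, Series B* **65** (1995), 73–110.

[8] T. Fukunaga, Z. Nutov and R. Ravi: Iterative rounding approximation algorithms for degree-bounded node-connectivity network design, *SIAM Journal on Computing* **44** (2015), 1202–1229.

[9] M. Grötschel, L. Lovász and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, 1988.

[10] S. Khuller and B. Raghavachari: Improved approximation algorithms for uniform connectivity problems, *Journal of Algorithms* **21** (1996), 434–450.

[11] G. Kortsarz and Z. Nutov: Approximating $k$-node connected subgraphs via critical graphs, *SIAM Journal on Computing* **35** (2005), 247–257.

[12] Y. Lando and Z. Nutov: Inapproximability of survivable networks, *Theoretical Computer Science* **410** (2009), 2122–2125.

[13] Z. Nutov: Approximating minimum-cost edge-covers of crossing biset-families, *Combinatorica* **34** (2014), 95–114.

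[14] Z. Nutov: A $(4+\epsilon)$-approximation for $k$-connected subgraphs, arXiv:1901.07246, 2019.

[15] A. Schrijver: *Theory of Linear and Integer Programming*, Wiley, 1986.
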